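# A SHORT PROOF OF THE SECOND-ORDER SUFFICIENT OPTIMALITY CONDITIONS FOR A QUASILINEAR ELLIPTIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Casas and Tröltzsch on second-order sufficient conditions for the box-constrained control of a nonmonotone quasilinear elliptic equation. The theorem concerns a stationary control at which the second variation is positive on the nonzero critical directions and a strengthened Legendre condition holds where the gradient is small. It asserts quadratic growth in $L^2$ on an $L^\infty$-neighborhood. The proof uses neither $W^{1,p}$-regularity theory, nor the implicit function theorem, nor Fréchet differentiability of the control-to-state mapping. It covers the original statement in full. It also applies to Lipschitz domains and to diffusion coefficients that are only measurable in the space variable, provided that the adjoint state is continuous up to the boundary.

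**Key words.** optimal control, quasilinear elliptic equation, second-order sufficient conditions, quadratic growth, Caccioppoli inequality

**AMS subject classifications.** 49K20, 35J62

## 1. Introduction.

This paper deals with the distributed control, under pointwise bounds on $u$, of the equation

$$
\begin{cases}-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=u&\text{in }\Omega,\\ y=0&\text{on }\Gamma.\end{cases}\tag{1.1}
$$

It describes stationary heat flow with a conductivity that varies with position and temperature. Since $a$ depends on $y$, the operator need not be monotone and its linearization need not be coercive. Second-order sufficient conditions for this problem were established by Casas and Tröltzsch [5, Theorem 5.2]. Our purpose is to give a simpler proof of their theorem.

In [5], uniqueness for (1.1) and for its linearization comes from two comparison arguments. Bounds for the linearization and for difference quotients of states come from two arguments by contradiction. Then $W^{1,p}$-regularity with $p>n$ and the implicit function theorem show that the cost is of class $C^2$. Finally, the weak limit of a normalized sequence of controls is shown to be critical, then to vanish, and a further estimate excludes this last case.

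Abstract versions of the final argument were given by Casas and Tröltzsch [6] and, in a very short form, by Christof and Wachsmuth [7, Theorem 4.4]. They take a second-order expansion of the cost as a hypothesis, so the analysis of (1.1) remains to be done. They also require weak lower semicontinuity of the second variation, which can fail under the assumptions of [5]. Clason, Nhu, and Rösch [8] treat a class of nonsmooth coefficients, again by differentiating the control-to-state mapping in $W^{1,p}$. We know of no earlier proof of the theorem that avoids the $W^{1,p}$-theory.

Our proof rests on three observations.

1. The gradients of the state and of the adjoint state need not lie in $L^p$. It suffices that multiplication by them is compact from $H_0^1$ to $L^2$. For continuous solutions, one test function shows this.
2. One linear estimate, uniform in the coefficients, gives uniqueness of the state, its Lipschitz dependence on the control, and solvability of the linearized equation. The cost can then be expanded directly.
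3. A pointwise inequality reduces the optimization argument to $J''(\bar u)v^2+\mu(1-\|v\|^2)\le0$ for a critical direction $v$ with $\|v\|\le1$. This is impossible whether or not $v$ vanishes.

The individual devices have earlier sources. Lemma 2.2 is a global form of a classical Caccioppoli-type inequality for solutions of small oscillation; see Ladyzhenskaya and Ural'tseva [11, Chap. 4]. Lemma 2.3 uses the logarithmic estimate for noncoercive equations found in Droniou [9] and Boccardo [2]. For semilinear equations, direct expansions of the cost by means of the adjoint equation are used by Bayen, Bonnans, and Silva [1] and by Vexler [14], who works without a control-to-state mapping. Normalized sequences are standard in second-order analysis [3, 4]. From [5] we keep the use of Schauder's theorem and the idea that the first-order term dominates on the strongly active set. Our contribution is to combine these devices so that the differentiability and $W^{1,p}$ theories become unnecessary. Apart from textbook facts of functional analysis and Sobolev spaces, we quote only the classical Theorem 2.1 on coercive linear equations, which [5] uses as well.

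Section 2 treats the state equation, section 3 expands the cost, and section 4 states and proves the theorem.

**Notation.** We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ or $L^2(\Omega)^n$ and $\|\cdot\|_s$ for that of $L^s(\Omega)$. The space $H_0^1(\Omega)$ is normed by $\|\nabla z\|$, and $H^{-1}(\Omega)$ carries the dual norm. Subscripts $y,u$ on $a,f,L,H$ denote partial derivatives, and $C$ is a generic constant. Equations are understood weakly. If their lower-order terms are merely integrable, test functions are taken in $H_0^1(\Omega)\cap L^\infty(\Omega)$. Pointwise relations hold for almost all $x$.

## 2. Study of the state equation.

We fix an exponent $q\ge1$ with $q>n/2$ and assume the following throughout.

**(H1)** The set $\Omega\subset\mathbb R^n$ is open and bounded, and its boundary $\Gamma$ is Lipschitz.

**(H2)** The functions $a,f:\Omega\times\mathbb R\to\mathbb R$ are measurable in $x$ and of class $C^2$ in $y$, with

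$$
a\ge\alpha_0>0,\qquad f_y\ge0,\qquad a(\cdot,0)\in L^\infty(\Omega),\qquad f(\cdot,0)\in L^q(\Omega).
$$

The derivatives $a_y,a_{yy},f_y,f_{yy}$ are bounded on $\Omega\times[-M,M]$ for every $M>0$.

If $q'$ is the conjugate exponent of $q$, then $H_0^1(\Omega)$ is compactly embedded in $L^{2q'}(\Omega)$. In particular, $L^q(\Omega)\subset H^{-1}(\Omega)$.

**2.1. Estimates for linear equations.** In this subsection, $A,c\in L^\infty(\Omega)$ satisfy $A\ge\alpha_0$ and $c\ge0$. We recall the boundedness and continuity theorem of De Giorgi and Stampacchia; see [13] and [10, Theorems 8.16 and 8.29].

**THEOREM 2.1.** *For $g\in L^q(\Omega)$, the solution $y\in H_0^1(\Omega)$ of $-\operatorname{div}[A\nabla y]+cy=g$ belongs to $C(\bar\Omega)$ and satisfies $\|y\|_\infty\le C_\infty\|g\|_q$, where $C_\infty$ depends only on $\Omega$, $q$, and $\alpha_0$.*

Let $\mathcal B$ be the set of nonnegative $b\in L^1(\Omega)$ such that for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with

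$$
\int_\Omega bz^2\,dx\le\varepsilon\|\nabla z\|^2+C_\varepsilon\|z\|^2\qquad\forall z\in H_0^1(\Omega).\tag{2.1}
$$

Such functions are called infinitesimally form bounded [12]. By Fatou's lemma, it suffices to check (2.1) for $z\in C_c^\infty(\Omega)$. The set $\mathcal B$ is closed under sums and positive multiples. It contains $|g|$ for every $g\in L^q(\Omega)$, by the inequality $\int_\Omega|g|z^2\,dx\le\|g\|_q\|z\|_{2q'}^2$ and Ehrling's lemma. Moreover, (2.1) and Rellich's theorem show that, for a vector field $B$ with $|B|^2\in\mathcal B$,

$$
z_k\rightharpoonup z\ \text{ in }H_0^1(\Omega)\quad\Longrightarrow\quad z_kB\to zB\ \text{ in }L^2(\Omega)^n.\tag{2.2}
$$

The next lemma takes the place of $W^{1,p}$-regularity.

**LEMMA 2.2.** *Let $w\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve $-\operatorname{div}[A\nabla w]=g$, where $|g|\le b+|\nabla w|^2$ for some $b\in\mathcal B$. Then $|\nabla w|^2\in\mathcal B$.*

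*Proof.* Given $0<\varepsilon\le\min\{1,\alpha_0/2\}$, choose a polynomial $\eta$ with $|w-\eta|\le\varepsilon$ on $\bar\Omega$. Let $z\in C_c^\infty(\Omega)$ and $X=\|z\nabla w\|$. Testing with $(w-\eta)z^2$ gives

$$
\begin{aligned}
\alpha_0X^2&\le\int_\Omega\Big\{Az\nabla w\cdot\big[z\nabla\eta-2(w-\eta)\nabla z\big]+g(w-\eta)z^2\Big\}dx\\
&\le\|A\|_\infty X\big(\|\nabla\eta\|_\infty\|z\|+2\varepsilon\|\nabla z\|\big)+\varepsilon\int_\Omega bz^2\,dx+\varepsilon X^2.
\end{aligned}
$$

We absorb the last term and use Young's inequality and $\int_\Omega bz^2\,dx\le C\|\nabla z\|^2$. This yields $X^2\le C\varepsilon\|\nabla z\|^2+C_\varepsilon\|z\|^2$ with $C$ independent of $\varepsilon$. ∎

**LEMMA 2.3.** *Let $b\in\mathcal B$, and let $B$ be a measurable vector field with $|B|^2\le b$. For every $g\in H^{-1}(\Omega)$, the equation*

$$
-\operatorname{div}[A\nabla z+zB]+cz=g
$$

*has a unique solution $z\in H_0^1(\Omega)$. It satisfies $\|\nabla z\|\le C\|g\|_{H^{-1}(\Omega)}$, where $C$ depends only on $\Omega$, $\alpha_0$, and $b$.*

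*Proof.* Let $z$ be a solution with $\|g\|_{H^{-1}(\Omega)}\le1$. Testing with $z$ gives $\alpha_0\|\nabla z\|\le1+\|zB\|$. Hence, by (2.1),

$$
\|\nabla z\|\le C_1(1+\|z\|).\tag{2.3}
$$

Next we test with $\psi=z/(1+|z|)$ and put $\ell=\log(1+|z|)\in H_0^1(\Omega)$. Since

$$
\nabla z\cdot\nabla\psi=|\nabla\ell|^2,\qquad(1+|z|)|\nabla\psi|=|\nabla\ell|,\qquad cz\psi\ge0,
$$

we obtain $\alpha_0\|\nabla\ell\|\le1+\|b\|_1^{1/2}$. The inequalities of Poincaré and Chebyshev then give $|\{|z|>t\}|\le C_2/\log^2(1+t)$ for all $t>0$. Fix $s>2$ with $H_0^1(\Omega)\subset L^s(\Omega)$. By Hölder's inequality,

$$
\|z\|\le t|\Omega|^{1/2}+C_3\,|\{|z|>t\}|^{\frac12-\frac1s}\,\|\nabla z\|.
$$

For a large $t$ depending only on $\Omega,\alpha_0,b$, the coefficient of $\|\nabla z\|$ is at most $1/(2C_1)$. Then (2.3) gives $\|\nabla z\|\le C$. The asserted estimate follows by homogeneity, and it implies uniqueness.

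The same estimate holds with $\theta B$ in place of $B$ for all $\theta\in[0,1]$. For $\theta=0$ the equation is solvable by the Lax–Milgram theorem. The method of continuity [10, Theorem 5.2] gives solvability for $\theta=1$. ∎

**2.2. Existence, uniqueness, and stability of the state.**

**THEOREM 2.4.** *Under* (H1) *and* (H2), *equation* (1.1) *has a unique solution $y_u\in H_0^1(\Omega)\cap L^\infty(\Omega)$ for every $u\in L^\infty(\Omega)$, and*

$$
\|y_u\|_\infty\le C_\infty\|u-f(\cdot,0)\|_q,\qquad|\nabla y_u|^2\in\mathcal B.\tag{2.4}
$$

*For every $\bar u\in L^\infty(\Omega)$ and $R>0$ there is a constant $C$ such that*

$$
\|\nabla(y_u-y_{\bar u})\|\le C\|u-\bar u\|\qquad\text{whenever }\|u\|_\infty\le R.\tag{2.5}
$$

*Proof. Existence.* Write $f(x,y)=f(x,0)+c(x,y)y$ with $c(x,y)=\int_0^1f_y(x,\theta y)\,d\theta\ge0$. For $\xi\in L^\infty(\Omega)$, let $F(\xi)\in H_0^1(\Omega)$ be the solution of

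$$
-\operatorname{div}[a(x,\xi)\nabla y]+c(x,\xi)y=u-f(x,0).
$$

By Theorem 2.1, $F$ maps the closed convex set $S=\{\xi\in L^2(\Omega):|\xi|\le C_\infty\|u-f(\cdot,0)\|_q\}$ into itself. The image $F(S)$ is bounded in $H_0^1(\Omega)$, hence relatively compact in $L^2(\Omega)$. If $\xi_k\to\xi$ in $S$, subtraction of the equations and dominated convergence give

$$
\alpha_0\|\nabla(F(\xi_k)-F(\xi))\|\le\|[a(\cdot,\xi_k)-a(\cdot,\xi)]\nabla F(\xi)\|+C\|[c(\cdot,\xi_k)-c(\cdot,\xi)]F(\xi)\|\to0.
$$

Schauder's theorem provides a fixed point, which solves (1.1).

Every bounded solution $y$ satisfies $y=F(y)$. By Theorem 2.1, it is continuous on $\bar\Omega$ and obeys the bound in (2.4). Lemma 2.2 with $g=u-f(\cdot,y)\in L^q(\Omega)$ shows that $|\nabla y|^2\in\mathcal B$.

*Stability and uniqueness.* Let $y,\bar y$ be any bounded solutions for $u,\bar u$, where $\|u\|_\infty\le R$. Then $w=y-\bar y$ solves

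$$
-\operatorname{div}[a(x,y)\nabla w+\tilde a\,w\nabla\bar y]+\tilde fw=u-\bar u,\tag{2.6}
$$

with $\tilde a=\int_0^1a_y(x,\bar y+\theta w)\,d\theta$ and $\tilde f=\int_0^1f_y(x,\bar y+\theta w)\,d\theta\ge0$. By (2.4), $|\tilde a|\le D$ with $D$ independent of $u$. Lemma 2.3 with $b=D^2|\nabla\bar y|^2$ gives (2.5). The choice $u=\bar u$ gives uniqueness. ∎

## 3. The control problem.

Given $\alpha,\beta\in L^\infty(\Omega)$ with $\alpha\le\beta$, we consider

$$
\text{(P)}\qquad\min J(u)=\int_\Omega L(x,y_u(x),u(x))\,dx,\qquad u\in L^\infty(\Omega),\quad\alpha\le u\le\beta.
$$

From now on we also assume the following.

**(H3)** The function $L:\Omega\times\mathbb R^2\to\mathbb R$ is measurable in $x$ and of class $C^2$ in $(y,u)$, with

$$
L(\cdot,0,0)\in L^1(\Omega),\qquad L_y(\cdot,0,0)\in L^q(\Omega),\qquad L_u(\cdot,0,0)\in L^2(\Omega).
$$

On bounded subsets of $\mathbb R^2$, its Hessian with respect to $(y,u)$ is bounded and Lipschitz, uniformly in $x$.

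Fix a feasible control $\bar u$ with state $\bar y$. A bar denotes evaluation along this pair, as in $\bar a_y=a_y(\cdot,\bar y)$ and $\bar L_u=L_u(\cdot,\bar y,\bar u)$. Suppose that $\bar\varphi\in H_0^1(\Omega)\cap C(\bar\Omega)$ solves the adjoint equation

$$
-\operatorname{div}[\bar a\nabla\bar\varphi]+\bar a_y\nabla\bar y\cdot\nabla\bar\varphi+\bar f_y\bar\varphi=\bar L_y.\tag{3.1}
$$

Lemma 2.2 applies to $\bar\varphi$ with $b=|\bar L_y-\bar f_y\bar\varphi|+\|\bar a_y\|_\infty^2|\nabla\bar y|^2$. Thus (2.2) holds for both $B=\nabla\bar y$ and $B=\nabla\bar\varphi$.

For the Hamiltonian $H(x,y,u,\varphi)=L(x,y,u)+\varphi[u-f(x,y)]$, we have

$$
\bar H_u=\bar L_u+\bar\varphi\in L^2(\Omega),\qquad\bar H_{uu}=\bar L_{uu}\in L^\infty(\Omega).
$$

For $v\in L^2(\Omega)$, Lemma 2.3 provides a unique solution $z_v\in H_0^1(\Omega)$ of the linearized equation

$$
-\operatorname{div}[\bar a\nabla z+\bar a_yz\nabla\bar y]+\bar f_yz=v.\tag{3.2}
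$$

The second variation is the continuous quadratic form on $L^2(\Omega)$ given by

$$
J''(\bar u)v^2=\int_\Omega\bar H_{uu}v^2\,dx+K(v),\tag{3.3}
$$

where

$$
K(v)=\int_\Omega\Big\{(\bar L_{yy}-\bar\varphi\bar f_{yy})z_v^2+2\bar L_{yu}z_vv-\big(2\bar a_y\nabla z_v+\bar a_{yy}z_v\nabla\bar y\big)\cdot z_v\nabla\bar\varphi\Big\}dx.
$$

This is the expression [5, (3.2)]. The next result, applied to a constant sequence $v_k=v\in L^\infty(\Omega)$, also proves that it is the second-order term in the expansion of $J$ along $v$.

**PROPOSITION 3.1.** *Assume* (H1)–(H3), *and let $\bar\varphi\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve* (3.1). *Let $u_k=\bar u+\rho_kv_k\to\bar u$ in $L^\infty(\Omega)$, where $0<\rho_k\to0$ and $v_k\rightharpoonup v$ in $L^2(\Omega)$. Then*

$$
J(u_k)-J(\bar u)=\rho_k\int_\Omega\bar H_uv_k\,dx+\frac{\rho_k^2}{2}\left\{\int_\Omega\bar H_{uu}v_k^2\,dx+K(v)+o(1)\right\}.\tag{3.4}
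$$

*Proof.* Put $y_k=y_{u_k}$ and $z_k=(y_k-\bar y)/\rho_k$. By Theorem 2.4, $\{y_k\}$ is bounded in $L^\infty(\Omega)$ and $\{z_k\}$ is bounded in $H_0^1(\Omega)$. It suffices to show that every subsequence has a further subsequence satisfying (3.4). We may therefore assume that $z_k\rightharpoonup z$ in $H_0^1(\Omega)$ and $y_k\to\bar y$ a.e. By Rellich's theorem and (2.2),

$$
z_k\to z,\qquad z_k\nabla\bar y\to z\nabla\bar y,\qquad z_k\nabla\bar\varphi\to z\nabla\bar\varphi\qquad\text{strongly in }L^2.\tag{3.5}
$$

Define

$$
a_y^k=\int_0^1a_y(x,\bar y+\theta\rho_kz_k)\,d\theta,\qquad a_{yy}^k=2\int_0^1(1-\theta)\,a_{yy}(x,\bar y+\theta\rho_kz_k)\,d\theta,
$$

and define $f_y^k,f_{yy}^k$ in the same way. Taylor's formula gives

$$
a(x,y_k)=\bar a+\rho_ka_y^kz_k,\qquad a_y^k=\bar a_y+\frac{\rho_k}2a_{yy}^kz_k,\qquad f_y^k=\bar f_y+\frac{\rho_k}2f_{yy}^kz_k,\tag{3.6}
$$

and (2.6) becomes

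$$
-\operatorname{div}[a(x,y_k)\nabla z_k+a_y^kz_k\nabla\bar y]+f_y^kz_k=v_k.\tag{3.7}
$$

We test (3.7) with $\bar\varphi$ and (3.1) with $z_k\in H_0^1(\Omega)\cap L^\infty(\Omega)$, and subtract. In view of (3.6),

$$
\int_\Omega\bar L_yz_k\,dx=\int_\Omega\bar\varphi v_k\,dx-\frac{\rho_k}2\int_\Omega\Big\{\bar\varphi f_{yy}^kz_k^2+\big(2a_y^k\nabla z_k+a_{yy}^kz_k\nabla\bar y\big)\cdot z_k\nabla\bar\varphi\Big\}dx.\tag{3.8}
$$

Expanding $L$ first in $y$ at $(\bar y,u_k)$ and then in $u$, we get

$$
L(x,y_k,u_k)-\bar L=\rho_k(\bar L_yz_k+\bar L_uv_k)+\frac{\rho_k^2}2\big(L_{yy}^kz_k^2+2L_{yu}^kz_kv_k+L_{uu}^kv_k^2\big).
$$

Here $L_{yy}^k$ is a weighted mean of $L_{yy}(x,\cdot,u_k)$ between $\bar y$ and $y_k$. Likewise, $L_{yu}^k$ and $L_{uu}^k$ are weighted means of $L_{yu}(x,\bar y,\cdot)$ and $L_{uu}(x,\bar y,\cdot)$ between $\bar u$ and $u_k$. Integrating and inserting (3.8) yields the exact identity

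$$
J(u_k)-J(\bar u)=\rho_k\int_\Omega\bar H_uv_k\,dx+\frac{\rho_k^2}2\left\{\int_\Omega L_{uu}^kv_k^2\,dx+K_k\right\},
$$

where

$$
K_k=\int_\Omega\Big\{(L_{yy}^k-\bar\varphi f_{yy}^k)z_k^2+2L_{yu}^kz_kv_k-\big(2a_y^k\nabla z_k+a_{yy}^kz_k\nabla\bar y\big)\cdot z_k\nabla\bar\varphi\Big\}dx.
$$

By (H3), $\|L_{uu}^k-\bar H_{uu}\|_\infty\le C\|u_k-\bar u\|_\infty\to0$. It remains to prove that $K_k\to K(v)$.

The function $a(\cdot,y_k)$ and all coefficients with superscript $k$ are uniformly bounded and converge a.e. to their barred counterparts. By dominated convergence, multiplication by such a sequence preserves both strong and weak convergence in $L^2$. Passing to the limit in (3.7) therefore gives (3.2), so $z=z_v$. By (3.5), each term of $K_k$ pairs a weakly convergent sequence in $L^2$ with a strongly convergent one. Hence $K_k\to K(v)$. ∎

## 4. Second-order sufficient optimality conditions.

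The first-order condition for (P) is

$$
\int_\Omega\bar H_u\,(u-\bar u)\,dx\ge0\qquad\text{for all feasible }u.\tag{4.1}
$$

The critical cone $C_{\bar u}$ consists of the functions $h\in L^2(\Omega)$ that vanish where $\bar H_u\ne0$ and satisfy

$$
h\ge0\ \text{ where }\bar u=\alpha,\qquad h\le0\ \text{ where }\bar u=\beta.\tag{4.2}
$$

**THEOREM 4.1.** *Assume* (H1)–(H3). *Let $\bar u$ be feasible for* (P), *and let $\bar\varphi\in H_0^1(\Omega)\cap C(\bar\Omega)$ satisfy* (3.1) *and* (4.1). *Suppose that, for some $\mu,\tau>0$,*

$$
J''(\bar u)h^2>0\qquad\forall h\in C_{\bar u}\setminus\{0\},\tag{4.3}
$$

$$
\bar H_{uu}(x)\ge\mu\qquad\text{for a.e. }x\text{ with }|\bar H_u(x)|\le\tau.\tag{4.4}
$$

*Then there are $\varepsilon,\delta>0$ such that every feasible $u$ with $\|u-\bar u\|_{L^\infty(\Omega)}\le\varepsilon$ satisfies*

$$
J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_{L^2(\Omega)}^2.
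$$

*Remark* 4.2. 1. This statement contains [5, Theorem 5.2]. Assumptions (A1), (A2), (A4), and (A6) of that paper imply (H1)–(H3); the condition $L(\cdot,0,0)\in L^1(\Omega)$ only says that $J$ is finite. There, $\bar\varphi$ is assumed to lie in $W_0^{1,p}(\Omega)$ with $p>n$, a subspace of $H_0^1(\Omega)\cap C(\bar\Omega)$. (For $n=1$ we read [5] with $q\ge1$ and $p\ge2$, as its proofs require. For $n\ge2$ this is automatic.) The cone, the second-order conditions, and the conclusion are the same.

2. The further assumptions of [5], that $\Gamma$ is of class $C^1$ and $a$ is continuous on $\bar\Omega\times\mathbb R$, are not used. Continuity of $\bar\varphi$ is a hypothesis of Theorem 4.1, and we do not claim to derive it from (H1)–(H3).

*Proof of Theorem* 4.1.

*Step* 1: *A pointwise inequality.* In (4.1), take $u=\alpha$ where $\bar H_u>0$ and $u=\beta$ elsewhere. This shows that $\bar u=\alpha$ where $\bar H_u>0$ and $\bar u=\beta$ where $\bar H_u<0$. Hence

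$$
\bar H_uh=|\bar H_u|\,|h|\qquad\text{for every }h\text{ satisfying (4.2)}.\tag{4.5}
$$

If in addition $\|h\|_\infty\le\tau/(\mu+\|\bar H_{uu}\|_\infty)$, then $\bar H_uh\ge(\mu-\bar H_{uu})^+h^2$. Indeed, where $|\bar H_u|\le\tau$ the right-hand side vanishes by (4.4). Elsewhere, $\bar H_uh\ge\tau|h|\ge(\mu+\|\bar H_{uu}\|_\infty)h^2$. Adding $\bar H_{uu}h^2$ to both sides, we obtain for all such $h$

$$
\bar H_uh+\bar H_{uu}h^2\ge\mu h^2+(\bar H_{uu}-\mu)^+h^2.\tag{4.6}
$$

*Step* 2: *Passage to the limit.* If the conclusion fails, there are feasible controls $u_k\ne\bar u$ with

$$
\|u_k-\bar u\|_\infty\le\frac1k,\qquad J(u_k)-J(\bar u)<\frac{\rho_k^2}{2k},\qquad\text{where }\rho_k=\|u_k-\bar u\|.
$$

Along a subsequence, the unit vectors $v_k=(u_k-\bar u)/\rho_k$ converge weakly in $L^2(\Omega)$ to some $v$ with $\|v\|\le1$. The conditions (4.2) define a closed convex set, so $v$ satisfies them. We multiply (3.4) by $2/\rho_k^2$ and apply (4.6) to $h=\rho_kv_k$, using up half of the first-order term. For large $k$ this gives

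$$
\frac1{\rho_k}\int_\Omega\bar H_uv_k\,dx+\int_\Omega(\bar H_{uu}-\mu)^+v_k^2\,dx+\mu+K(v)\le o(1).\tag{4.7}
$$

Both integrals are nonnegative. The first is therefore $O(\rho_k)$, whence $\int_\Omega\bar H_uv\,dx=0$. By (4.5), $v\in C_{\bar u}$. In particular, (4.4) gives $\bar H_{uu}\ge\mu$ wherever $v\ne0$.

Now we drop the first term of (4.7). The second is convex and continuous in $v_k$, hence weakly lower semicontinuous. Using (3.3), we conclude that

$$
0\ge\int_\Omega(\bar H_{uu}-\mu)^+v^2\,dx+\mu+K(v)=J''(\bar u)v^2+\mu\big(1-\|v\|^2\big).
$$

Both terms on the right are nonnegative. The first is positive if $v\ne0$, by (4.3), and the second is positive if $v=0$. This contradiction proves the theorem. ∎
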